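\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Exponential Stability of the Discrete-Time NIMFA Epidemic Model by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prasse and Van Mieghem studied the discrete-time NIMFA epidemic model on strongly connected directed networks, above the epidemic threshold and with a sufficiently small sampling time. They showed that a positive viral state which starts below the steady-state converges to it exponentially fast. We give a proof of a few lines under the same assumptions. After division by the steady-state, each step of the model is a weighted average of the current values and the number one. This identity yields their theorem with its explicit rate, the absence of an overshoot, and an explicit rate for every positive initial state. We also give a short proof that a sufficiently small non-zero outbreak is strictly increasing after a bounded number of steps.
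\end{abstract}

\section{Introduction}\label{sec:introduction}
Once an infectious disease is able to persist in a population, a basic question is how soon it settles at its endemic level. The N-Intertwined Mean-Field Approximation (NIMFA) \cite{vanmieghem2009} describes a population of $N$ groups, which form the nodes of a contact network. The viral state $v_i\in[0,1]$ is the infected fraction of group $i$. We study the discrete-time version of the model \cite{pare,prasse}.

\begin{definition}[Discrete-Time NIMFA Model]
Given curing rates $q_i$, infection rates $w_{ij}$ and an initial state $v[1]\in[0,1]^N$, the viral state at the times $k=1,2,\dots$ obeys
\begin{equation}\label{nimfa}
v_i[k+1]=(1-q_i)v_i[k]+(1-v_i[k])\,p_i[k],\qquad p_i[k]=\sum_{j=1}^N w_{ij}v_j[k].
\end{equation}
We call $p_i[k]$ the \emph{infection pressure} on node $i$.
\end{definition}

\begin{definition}[Steady-State]
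A steady-state is a non-zero vector $v_\infty\in[0,1]^N$ which is left fixed by (\ref{nimfa}). Equivalently, for every node $i$,
\begin{equation}\label{steady}
v_{\infty,i}=\frac{p_{\infty,i}}{q_i+p_{\infty,i}},\qquad p_{\infty,i}=\sum_{j=1}^N w_{ij}v_{\infty,j}.
\end{equation}
\end{definition}

Suppose that the network is strongly connected, the epidemic is above the threshold and the sampling time is small, as specified in Section \ref{sec:assumptions}. Prasse and Van Mieghem \cite{prasse} established the following properties.
\begin{enumerate}
\item[P1.] \emph{Exponential stability} \cite[Corollary 3]{prasse}. If $0<v[1]\le v_\infty$, then there is an $\alpha<1$ such that
\begin{equation}\label{main}
\lVert v[k]-v_\infty\rVert_2\le\lVert v_\infty\rVert_2\,\alpha^{k-1}\qquad\text{for all }k\ge1.
\end{equation}
If the viral state is strictly increasing at all times, then one may take $\alpha=1-q_{\min}\gamma/(1-\gamma)$, where $q_{\min}=\min_i q_i$ and $\gamma=\min_i v_i[1]$.
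\item[P2.] \emph{No overshoot and local stability} \cite[Corollary 1 and Theorem 2]{prasse}. If $v[1]\le v_\infty$, then $v[k]\le v_\infty$ at all times. Moreover, $v_\infty$ is asymptotically stable.
\item[P3.] \emph{Monotonicity} \cite[Theorems 3 and 4]{prasse}. Let $v[1]\le v_\infty$. An inequality for $v[1]$ decides whether the viral state is strictly increasing at all times. If $v[1]\ne0$ is small, then the viral state is strictly increasing apart from finitely many small steps.
\end{enumerate}
Property P1 is the main result of \cite{prasse}, and our aim is a simpler proof of it. The proof rests on one observation: \emph{the ratio $v_i[k+1]/v_{\infty,i}$ is a weighted average of the ratios $v_j[k]/v_{\infty,j}$ and the number one, and the weight of the number one is the infection pressure $p_i[k]$.} An average is at least as large as its smallest term, so the pressure stays away from zero. Hence, every step removes a fixed fraction of the largest distance to one. The same observation gives P2, and a separate short argument gives P3.

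Section \ref{sec:related} compares this proof with earlier ones. Sections \ref{sec:nomenclature} and \ref{sec:assumptions} fix the notation and the assumptions. Section \ref{sec:convergence} treats P1 and P2, and Section \ref{sec:monotonicity} treats P3. The whole proof of P1 is in Appendices \ref{app:average} and \ref{app:main}. No result of \cite{prasse} is used.

\section{Related Work}\label{sec:related}
Par\'e \textit{et al.} \cite{pare} determined the equilibria of (\ref{nimfa}). The proof of P1 in \cite{prasse} bounds the steady-state, shows that the Jacobian at $v_\infty$ is non-negative, excludes an overshoot, and compares the viral state with a linear system whose decay is measured against the vector $v_\infty$. That system depends on a positive lower bound for the whole trajectory, which is obtained by a further argument from the instability of the origin and the connectivity of the network. Local stability is proved separately by linearisation. The linear bounds \cite[Propositions 2--4]{prasse} are of interest in themselves, but we neither need nor reprove them.

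Liu \textit{et al.} \cite{liu2020} proved exponential convergence for initial states above $v_\infty$, and refer to \cite{prasse} for initial states below it. They also showed convergence from every non-zero initial state, by means of an auxiliary system, a left Perron vector and LaSalle's principle. Convergence results for discrete-time models have also been derived from monotonicity and concavity by Ahn and Hassibi \cite{ahn}, see also \cite{azizan}, and with monotone systems by Gracy \textit{et al.} \cite{gracy}. Convergence combined with linearisation at $v_\infty$ gives an exponential bound, but not the explicit bound in P1.

Several ingredients of our proof are known. The largest and smallest of the ratios $v_i/v_{\infty,i}$ serve as Lyapunov functions for the continuous-time model in the work of Lajmanovich and Yorke \cite{lajmanovich}. Repeated averaging with a fixed input is familiar from opinion dynamics \cite{friedkin}. Closest to this work, an unscaled form of our identity (\ref{average}), written for the difference $v[k]-v_\infty$, appears in \cite[Appendix E]{prasse} and \cite[Equation (11)]{liu2020}. There, the signs of its coefficients are used to exclude an overshoot. What we add is that, after scaling, the coefficients are the weights of an average. The lower bound on the trajectory and the contraction can then both be read off the identity, without a comparison system, eigenvalues or a limit argument. We have not seen this proof elsewhere.

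\section{Nomenclature}\label{sec:nomenclature}
Inequalities between vectors or matrices are meant entry by entry. In particular, $v>0$ says that all entries of $v$ are positive. Table \ref{table} lists the remaining symbols.

\begin{table}[ht]
\centering
\caption{Nomenclature}\label{table}
\begin{tabular}{|l|l|}
\hline
$u$ & Vector with all $N$ entries equal to one\\ \hline
$q$, $W$ & Vector with entries $q_i$, matrix with entries $w_{ij}$\\ \hline
$R$, $\rho(R)$ & The matrix $I-\diag(q)+W$ and its spectral radius\\ \hline
$y_i[k]$ & Relative viral state, $y_i[k]=v_i[k]/v_{\infty,i}$\\ \hline
$e[k]$ & Largest relative error, $e[k]=\max_i|y_i[k]-1|$\\ \hline
$\mu$ & Smallest steady-state pressure, $\mu=\min_i p_{\infty,i}$\\ \hline
\end{tabular}
\end{table}

\section{Assumptions}\label{sec:assumptions}
The assumptions and their numbering are those of \cite{prasse}.
\begin{assumption}\label{a:rates}
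We have $q>0$ and $W\ge0$.
\end{assumption}
\begin{assumption}\label{a:sampling}
Every node $i$ satisfies $q_i+\sum_{j=1}^N w_{ij}\le1$.
\end{assumption}
The rates $q_i$ and $w_{ij}$ are continuous-time rates multiplied by the sampling time, so Assumption \ref{a:sampling} is an upper bound on the sampling time.
\begin{assumption}\label{a:initial}
The initial state satisfies $0\le v[1]\le v_\infty$.
\end{assumption}
\begin{assumption}\label{a:connected}
The network is strongly connected, that is, $W$ is irreducible.
\end{assumption}
\begin{assumption}\label{a:threshold}
The epidemic is above the threshold, that is, $\rho(R)>1$.
\end{assumption}
We call Assumptions \ref{a:rates}, \ref{a:sampling}, \ref{a:connected} and \ref{a:threshold} the \emph{standing assumptions}. They imply that no row of $W$ is zero,\footnote{For $N\ge2$ this follows from irreducibility. For $N=1$, Assumptions \ref{a:sampling} and \ref{a:threshold} give $w_{11}>q_1$.} and hence that $q<u$. Assumption \ref{a:initial} is imposed only where stated.

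Collecting the terms with $v_i[k]$ turns (\ref{nimfa}) into
\begin{equation}\label{collected}
v_i[k+1]=(1-q_i-p_i[k])\,v_i[k]+p_i[k].
\end{equation}
If $v[k]\in[0,1]^N$, then $1-q_i-p_i[k]\ge0$ by Assumption \ref{a:sampling}, and so $p_i[k]\le v_i[k+1]\le1-q_i$. Thus, the viral state never leaves $[0,1]^N$.

\section{Convergence of the Viral State to the Steady-State}\label{sec:convergence}
The existence of the steady-state is known, and \cite{prasse} quotes it from \cite{pare}. We include a proof to keep this work self-contained.
\begin{lemma}[\cite{pare}]\label{lem:existence}
Under the standing assumptions, there is a steady-state with $0<v_\infty<u$.
\end{lemma}
\begin{proof}
Appendix \ref{app:existence}.
\end{proof}
We fix such a steady-state; its uniqueness follows from Corollary \ref{cor:global} below. Since no row of $W$ is zero, we have $0<p_{\infty,i}\le1-q_i$, and so $0<\mu<1$.

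\begin{proposition}[NIMFA Equations as an Average]\label{prop:average}
Under the standing assumptions, the relative viral state $y_i[k]=v_i[k]/v_{\infty,i}$ obeys
\begin{equation}\label{average}
y_i[k+1]=(1-q_i-p_i[k])\,y_i[k]+q_i\sum_{j=1}^N\frac{w_{ij}v_{\infty,j}}{p_{\infty,i}}\,y_j[k]+p_i[k]\cdot1 .
\end{equation}
The right-hand side is a convex combination of $y_1[k],\dots,y_N[k]$ and $1$.
\end{proposition}
\begin{proof}
Appendix \ref{app:average}.
\end{proof}

\begin{theorem}[Exponential Stability of the Steady-State]\label{thm:main}
Suppose that the standing assumptions hold and that $0<v[1]\le u$.
\begin{enumerate}
\item With $c=\min\{1,y_1[1],\dots,y_N[1]\}$ and $\alpha=1-c\mu<1$, we have
\begin{equation}\label{decay}
e[k]\le\alpha^{k-1}e[1]\qquad\text{for all }k\ge1.
\end{equation}
\item If $v[k+1]>v[k]$ for all $k$, then (\ref{decay}) also holds with $\alpha=1-q_{\min}\gamma/(1-\gamma)<1$, where $\gamma=\min_i v_i[1]$.
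\item If Assumption \ref{a:initial} holds, then the bound (\ref{main}) holds with the $\alpha$ of statement 1 and, for a strictly increasing viral state, with the $\alpha$ of statement 2.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix \ref{app:main}.
\end{proof}
Statement 3 is property P1 in full. Statement 1 goes further, because its rate is explicit without monotonicity and the initial state need not lie below $v_\infty$. The next corollary contains property P2 and covers initial states with healthy nodes.

\begin{corollary}\label{cor:global}
Suppose that the standing assumptions hold and that $v[1]\in[0,1]^N$.
\begin{enumerate}
\item If $v[1]\le v_\infty$, then $v[k]\le v_\infty$ for all $k\ge1$.
\item If $e[1]\le1/2$, then $e[k]\le(1-\mu/2)^{k-1}e[1]$ for all $k\ge 1$. In particular, $v_\infty$ is asymptotically stable.
\item If $v[1]\ne0$, then $e[k]\le C(1-\mu)^{k-1}$ for all $k\ge1$, with a constant $C$ which depends on $v[1]$, $q$ and $W$.
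\end{enumerate}
\end{corollary}
\begin{proof}
Appendix \ref{app:global}.
\end{proof}
The factor $1-\mu$ cannot be lowered in general. Let all curing rates be equal, let all row sums of $W$ be equal, and let $v[1]\ne v_\infty$ be a positive multiple of $u$. Then all nodes share one value $y[k]$, and (\ref{average}) reads $y[k+1]-1=(1-\mu y[k])(y[k]-1)$. Hence, $e[k+1]/e[k]\to1-\mu$.

\section{Monotonicity of the Viral State}\label{sec:monotonicity}
The results of this section are independent of Theorem \ref{thm:main}. We use the terminology of \cite{prasse}.
\begin{definition}[Increasing and Quasi-Increasing Viral State]
Let $S_-$ be the set of times $k$ at which $v[k+1]>v[k]$ fails. The viral state is \emph{globally strictly increasing} if $S_-$ is empty. It is \emph{quasi-increasing with stringency $\epsilon$} if $S_-$ is finite and $\lVert v[k+1]-v[k]\rVert_2\le\epsilon$ for all $k\in S_-$.
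\end{definition}

The next lemma and theorem are \cite[Lemma 4 and Theorem 3]{prasse} without Assumption \ref{a:initial}. Their proofs follow the same plan as in \cite{prasse}.
\begin{lemma}\label{lem:step}
Under the standing assumptions, $v[k+1]>v[k]$ implies $v[k+2]>v[k+1]$.
\end{lemma}
\begin{proof}
Appendix \ref{app:step}.
\end{proof}

\begin{theorem}[Criterion for Monotonicity]\label{thm:criterion}
Suppose that the standing assumptions hold and that $0\le v[1]<u$. Set $z_i=(v_i[1]-v_{\infty,i})/(1-v_{\infty,i})$. Each of the following conditions is equivalent to a globally strictly increasing viral state.\footnote{In \cite{prasse}, the fractions on the right are written as geometric series. The closed form in condition 2 remains meaningful when $z_i\le-1$, where the series diverges.}
\begin{enumerate}
\item For every node $i$,
\[
p_i[1]-q_iv_i[1]>q_i\frac{v_i[1]^2}{1-v_i[1]}.
\]
\item For every node $i$,
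\[
(1-v_{\infty,i})\sum_{j=1}^Nw_{ij}(1-v_{\infty,j})z_j-q_iz_i>q_i\frac{z_i^2}{1-z_i}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix \ref{app:criterion}.
\end{proof}

\begin{theorem}[Small Outbreaks are Quasi-Increasing]\label{thm:quasi}
Under the standing assumptions, there is an integer $m$, depending only on $q$ and $W$, with the following property. For every $\epsilon>0$ there is a $\vartheta>0$ such that, if $v[1]\in[0,1]^N$ and $0<\lVert v[1]\rVert_2\le\vartheta$, then $S_-\subseteq\{1,\dots,m\}$ and the viral state is quasi-increasing with stringency $\epsilon$.
\end{theorem}
\begin{proof}
Appendix \ref{app:quasi}.
\end{proof}
Theorem \ref{thm:quasi} contains \cite[Theorem 4]{prasse}. Both proofs rely on the dominance of the largest eigenvalue of $R$. The proof in \cite{prasse} splits $R$ into two parts and estimates these parts and a linearisation error. We write one increment exactly as a matrix times $v[1]$, so that continuity replaces all three estimates.

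\section{Conclusions}
We considered the discrete-time NIMFA model on strongly connected networks, above the epidemic threshold and with a small sampling time.

First, measured relative to the steady-state, the model is an averaging process which is pulled towards one by the infection pressure. This fact alone proves the exponential stability theorem of Prasse and Van Mieghem.

Second, the same argument gives an explicit rate for every positive initial state. For every non-zero initial state, the error is of order at most $(1-\mu)^k$, where $\mu$ is the smallest steady-state pressure.

Third, the eventual growth of small outbreaks follows from the positivity of a single matrix.

\appendix

\section{Proof of Lemma \ref{lem:existence}}\label{app:existence}
The matrix $R$ is non-negative and irreducible. By the Perron--Frobenius theorem \cite[Chapter 8]{horn}, such a matrix has an eigenvector $x>0$ with $Rx=\rho(R)x$. Since $\rho(R)>1$, we have $(Wx)_i>q_ix_i$ for every $i$. Define $g_i(v)=(Wv)_i/(q_i+(Wv)_i)$ for $v\ge0$. The map $g$ is continuous and order-preserving, and $g(v)<u$. As $t\downarrow0$, we have $g_i(tx)/t\to(Wx)_i/q_i>x_i$, so $g(tx)\ge tx$ for some $t>0$. The iterates of $g$ from $tx$ are therefore non-decreasing and bounded. Their limit satisfies $0<tx\le v_\infty=g(v_\infty)<u$, which gives (\ref{steady}).

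\section{Proof of Proposition \ref{prop:average}}\label{app:average}
By (\ref{steady}), $1/v_{\infty,i}=q_i/p_{\infty,i}+1$. Dividing (\ref{collected}) by $v_{\infty,i}$ thus gives
\[
y_i[k+1]=(1-q_i-p_i[k])\,y_i[k]+q_i\frac{p_i[k]}{p_{\infty,i}}+p_i[k].
\]
This is (\ref{average}), since $p_i[k]=\sum_jw_{ij}v_{\infty,j}y_j[k]$. The weights are non-negative by Assumptions \ref{a:rates} and \ref{a:sampling}. As $\sum_jw_{ij}v_{\infty,j}=p_{\infty,i}$, they add up to $(1-q_i-p_i[k])+q_i+p_i[k]=1$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In the average (\ref{average}), the number $1$ has weight $p_i[k]$, and every other term lies within $e[k]$ of $1$. Hence,
\begin{equation}\label{contraction}
e[k+1]\le\bigl(1-\min_ip_i[k]\bigr)\,e[k].
\end{equation}
To obtain (\ref{decay}), it suffices to show that $p_i[k]\ge1-\alpha$ for all $i$ and $k$.

\emph{Statement 1.} An average of numbers which are at least $c$ is at least $c$. By induction, $v[k]\ge c\,v_\infty$ for all $k$, and so $p_i[k]\ge c\,p_{\infty,i}\ge c\mu$.

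\emph{Statement 2.} By (\ref{nimfa}), the inequality $v_i[k+1]>v_i[k]$ says that $(1-v_i[k])p_i[k]>q_iv_i[k]$. Since $\gamma\le v_i[k]<1$, we get $p_i[k]>q_{\min}\gamma/(1-\gamma)$.

\emph{Statement 3.} Assumption \ref{a:initial} gives $e[1]\le1$. Thus, $|v_i[k]-v_{\infty,i}|\le\alpha^{k-1}v_{\infty,i}$ for every $i$ by (\ref{decay}), and (\ref{main}) follows.

\section{Proof of Corollary \ref{cor:global}}\label{app:global}
\emph{Statement 1.} An average of numbers which are at most $1$ is at most $1$. Apply this to (\ref{average}) and use induction.

\emph{Statement 2.} If $e[1]\le1/2$, then $v[1]>0$ and $c\ge1/2$, and Theorem \ref{thm:main} gives the bound. Asymptotic stability follows, because $e[k]$ is a norm of $v[k]-v_\infty$ and $v_\infty$ is an interior point of $[0,1]^N$.

\emph{Statement 3.} We have $v_i[k+1]\ge(1-q_i)v_i[k]$ by (\ref{nimfa}) and $v_i[k+1]\ge p_i[k]$ by (\ref{collected}). So a positive entry $v_j[k]$ stays positive, and it makes $v_i[k+1]$ positive whenever $w_{ij}>0$. Strong connectivity gives $v[N]>0$. Theorem \ref{thm:main}, applied from time $N$, shows that $E=\sum_{k\ge1}e[k]$ is finite.

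The inequality (\ref{contraction}) holds for every state in $[0,1]^N$, and $p_i[k]\ge\mu\min_jy_j[k]\ge\mu(1-e[k])$. Therefore,
\[
e[k+1]\le(1-\mu+\mu e[k])\,e[k]\le(1-\mu)\exp\Bigl(\frac{\mu\,e[k]}{1-\mu}\Bigr)e[k].
\]
Iterating gives the claim with $C=e[1]\exp(\mu E/(1-\mu))$.

\section{Proof of Lemma \ref{lem:step}}\label{app:step}
Let $d=v[k+1]-v[k]>0$. Subtracting (\ref{collected}) at time $k$ from (\ref{collected}) at time $k+1$ gives
\[
v_i[k+2]-v_i[k+1]=(1-q_i-p_i[k+1])\,d_i+(1-v_i[k])\,(Wd)_i .
\]
The first term is non-negative. The second is positive, because $v_i[k]<v_i[k+1]\le1$ and row $i$ of $W$ is not zero.

\section{Proof of Theorem \ref{thm:criterion}}\label{app:criterion}
By Lemma \ref{lem:step}, the viral state is globally strictly increasing exactly when $v[2]>v[1]$, that is, when
\begin{equation}\label{firststep}
p_i[1]>q_i\frac{v_i[1]}{1-v_i[1]}\qquad\text{for every node }i.
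\end{equation}
Subtracting $q_iv_i[1]$ gives condition 1. Alternatively, subtract $p_{\infty,i}=q_iv_{\infty,i}/(1-v_{\infty,i})$ from (\ref{firststep}) and multiply by $1-v_{\infty,i}>0$. The result is
\[
(1-v_{\infty,i})\sum_{j=1}^Nw_{ij}(1-v_{\infty,j})z_j>q_i\frac{v_i[1]-v_{\infty,i}}{1-v_i[1]}=q_i\frac{z_i}{1-z_i},
\]
and subtracting $q_iz_i$ gives condition 2. All steps are reversible.

\section{Proof of Theorem \ref{thm:quasi}}\label{app:quasi}
The matrix $R$ is non-negative and irreducible, and its diagonal is positive because $q<u$. Such a matrix is primitive, and $(R/\rho(R))^m$ converges to a matrix $L>0$ as $m\to\infty$ \cite[Section 8.5]{horn}. Hence, $(R-I)R^m/\rho(R)^m\to(\rho(R)-1)L>0$, and we may fix $m\ge1$ with $(R-I)R^m>0$.

With $A[k]=R-\diag(v[k])W$, the model (\ref{nimfa}) reads $v[k+1]=A[k]v[k]$. Thus,
\[
v[m+2]-v[m+1]=P\,v[1],\qquad P=(A[m+1]-I)\,A[m]\cdots A[1].
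\]
Each $v[k]$ is a polynomial function of $v[1]$ which vanishes at $v[1]=0$. So $P$ is continuous in $v[1]$ and equals $(R-I)R^m>0$ at $v[1]=0$. We can therefore choose $\vartheta>0$ such that $\lVert v[1]\rVert_2\le\vartheta$ implies both $P>0$ and $\lVert v[k+1]-v[k]\rVert_2\le\epsilon$ for $k=1,\dots,m$. Since $v[1]$ is non-negative and non-zero, $Pv[1]>0$, that is, $v[m+2]>v[m+1]$. Lemma \ref{lem:step} now gives $S_-\subseteq\{1,\dots,m\}$.

\end{document}
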